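# Near-Minimax Regret and Violation for QoS-Constrained Beam Prediction in mmWave Vehicular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A millimeter-wave (mmWave) base station serves up to $N$ vehicles per slot with one set of $m$ out of $M$ beams, and owes each vehicle a minimum blockage-free level. Li et al. modeled this task as a contextual combinatorial bandit with one-slot feedback delay. They stated regret $O(T^{5/6-\alpha/(6d)})$ and violation $O(T^{5/6})$. We determine the optimal rates up to logarithmic factors. We assume stationary blockage, feasible constraints, and mean outcomes that are $(L,\alpha)$-Hölder in a $d$-dimensional context, with $L$ and $\alpha$ known. Our polynomial-time algorithm, HBP, has expected violation $\tilde O(T^{(\alpha+d)/(2\alpha+d)})$, with no cancellation between vehicles or slots. Its expected regret has the same order in three cases at once: against the per-slot oracle when throughput is stationary, against every fixed feasible rule when traffic is i.i.d., and against fixed feasible mixtures of per-cell beam distributions when both are arbitrary. For $M\ge3m$ and horizons long enough for the rate to be nontrivial, we prove matching lower bounds in $T,N,M,m$ and $L$. In this model the earlier regret bound is unattainable for $d>2\alpha$, and the earlier violation bound for $d>4\alpha$.

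## 1. Introduction

Connected vehicles need the bandwidth of mmWave links, but these links are narrow and easily blocked. Before a group of vehicles is handed over to a mmWave base station (mmBS), a few beams must be chosen for the whole group. Li, Zhou, Zhang, Jiao and Li [1] proposed to learn this choice from the vehicles' contexts, subject to a quality-of-service (QoS) constraint on blockage.

Three features make the problem difficult. First, the vehicles share one beam set. If the context space is cut into $K$ cells, there are about $K^N$ group types for fixed $N$, too many to learn separately. Second, throughput need not be stationary. The usual remedy is importance weighting, but the relevant observation probabilities depend on the unknown traffic distribution. Third, every vehicle brings its own unknown constraint, and the feasible set may have no slack.

This leads to a basic question. *How small can regret and violation be, and can one efficient algorithm attain both limits?*

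We answer it with Hold-based Beam Prediction (HBP). For each cell and beam, HBP holds the last observed loss and lets it decay slowly. It also ensures that no observation probability falls faster than this decay. The held values then serve as optimistic loss estimates, although the probabilities are never computed. Under stationary blockage, feasibility and known Hölder smoothness, our contributions are as follows.

*First*, we bound the violation by $\tilde O(\Psi)$ for all traffic and throughput sequences, where
$$\Psi=N\max\Big\{\sqrt{mMT},\;L^{\frac d{2\alpha+d}}M^{\frac{\alpha}{2\alpha+d}}(mT)^{\frac{\alpha+d}{2\alpha+d}}\Big\}.\tag{1}$$
One vehicle's surplus never offsets another's shortfall, and no strict-feasibility (Slater) margin is needed. For Lipschitz dependence on direction and speed ($\alpha=1$, $d=2$), the violation exponent falls from $5/6$ to $3/4$.

*Second*, the same algorithm has regret $\tilde O(\Psi)$ in the three cases listed in the abstract. The main case is arbitrary throughput with i.i.d. groups from an unknown distribution. There HBP competes with every fixed feasible map from groups to beam distributions. The exponent of $T$ does not depend on $N$, although a group has $Nd$ coordinates.

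*Third*, when $M\ge3m$ and $\Psi\le NmT$, we show that every algorithm has worst-case regret and worst-case violation $\Omega(\Psi)$. We also show that the restrictions on the first two benchmarks cannot be dropped, and that some knowledge of the smoothness is necessary.

Sec. 2 discusses earlier work and Sec. 3 defines the model. Sec. 4 presents and analyzes HBP, Sec. 5 gives the lower bounds, and Sec. 6 concludes.

## 2. Related Work

**Beam Selection Problems.** Asadi *et al.* [2] apply contextual bandits to vehicular beam selection, and Z. Li *et al.* [3] study combinatorial beam management with probing. The closest work is the algorithm BPG of [1], which combines a context partition with exponential weights and Lagrange multipliers. We keep its partition, its rounding step and its treatment of delay. Sec. 5 compares the guarantees.

**Constrained multi-armed bandits (MAB).** BPG builds on Mahdavi *et al.* [4] and Cai *et al.* [5]. Stradi *et al.* [6][7] obtain $\tilde O(\sqrt T)$ regret and cancellation-free violation with adversarial losses and stochastic constraints, in finite models. Treating each group type as a state makes such bounds exponential in $N$.

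For contextual problems with stationary rewards, Sarkar and Sinha [8] obtain order $T^{3/4}U_T^{1/4}$ without a Slater margin, where $U_T$ is a regression error. Pandit *et al.* [9] bound per-context violation under a per-context Slater condition. Ben Yahmed [10] obtains $\tilde O(\sqrt T)$ bounds for finite function classes and i.i.d. contexts by optimistic linear programming. Optimism is the standard tool for stationary rewards, and we claim no novelty for that component of HBP.

**Contextual MAB with changing rewards.** The exponent $(\alpha+d)/(2\alpha+d)$ is classical for one user without constraints [11][12]. For i.i.d. contexts and adversarial linear losses, Neu and Olkhovskaya [13] analyze one learner per context, using a known context distribution. Liu *et al.* [14] remove that knowledge. Their regret in dimension $D$ is $\tilde O(D^2\sqrt T)$ in polynomial time, or $\tilde O(D\sqrt T)$ inefficiently. Here $D=MK$, so balancing even the second bound against the discretization error gives the larger exponent $(\alpha+2d)/(2\alpha+2d)$.

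Schneider and Zimmert [15] handle an unknown distribution when a played arm reveals its loss in every context. Exp4 [16] on a net of rules needs exponentially many experts. The oracle-efficient method of Banihashem and Hajiaghayi [17] needs a policy optimization oracle and extra context samples. None of [11]–[17] treats unknown constraints. To our knowledge, HBP is the first algorithm to attain (1) with changing throughput and per-vehicle constraints.

## 3. Problem Model

Let $\mathcal P=\{p\in[0,1]^M:\mathbf 1^\top p=m\}$. In slot $t\in[T]$, a group $\chi_t=(x_{1,t},\dots,x_{N_t,t})$ of contexts in $[0,1]^d$ arrives, where $1\le N_t\le N$. Sums over a group count multiplicities. The mmBS sees $\chi_t$, chooses $p_t\in\mathcal P$, and draws a set $I_t$ of $m$ beams with inclusion probabilities $p_t$. Dependent rounding [18] does this in polynomial time for any vector in $\mathcal P$.

Beam $i$ gives vehicle $j$ a blockage-free outcome $U^t_{i,j}\in[0,1]$ and a compound throughput $G^t_{i,j}\in[0,1]$. Both are reported for $i\in I_t$ at the end of slot $t+1$. In [1], $G$ is the product of $U$ and an independent raw throughput. Our upper bounds do not need this form, and our lower bounds respect it.

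Let $\mathcal F_t$ contain everything generated before slot $t$. Given $(\mathcal F_t,\chi_t)$, the outcomes are independent of the mmBS's random draws in slot $t$. Their means are $u_i(x_{j,t})$ and $g_{t,i}(x_{j,t})$, where $u,g_1,\dots,g_T$ are unknown deterministic functions. Outcomes within a slot may be arbitrarily correlated. The oscillation of the throughput is
$$\Delta=\sup_{s,t,i,x}|g_{s,i}(x)-g_{t,i}(x)|.$$

In general, $\chi_t$ may depend on $\mathcal F_t$ in any way. We call the traffic *i.i.d.* if each $\chi_t$ is independent of $\mathcal F_t$ and has the same unknown law $\mathcal D$. Vehicles within a group may still be dependent.

**Assumption 1.** *For known $L>0$ and $\alpha\in(0,1]$, each function $f$ among the $u_i$ and $g_{t,i}$ satisfies $|f(x)-f(x')|\le L\|x-x'\|_2^\alpha$.*

The similarity assumption of [1] bounds an unspecified dissimilarity between contexts. Assumption 1 is its standard reading.

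**Assumption 2.** *For the known threshold $\rho>0$, the set $F(\chi_t)=\{p\in\mathcal P:u(x)^\top p\ge\rho\ \ \forall x\in\chi_t\}$ is almost surely nonempty in every slot.*

The regret against a benchmark $p_t^*\in F(\chi_t)$ is
$$R=\mathbb E\sum_t\sum_{x\in\chi_t}g_t(x)^\top(p_t^*-p_t).$$
We use three benchmarks.

- The *oracle* maximizes $\sum_{x\in\chi_t}g_t(x)^\top p$ over $F(\chi_t)$ in each slot. This is the linear program of [1], written with mean outcomes.
- A *feasible rule* is a measurable map $\pi$ from groups to $\mathcal P$ such that $p_t^*=\pi(\chi_t)\in F(\chi_t)$ almost surely for all $t$. It may depend on the whole instance, but not on the realized randomness.
- A *feasible mixture* is a feasible rule with $p_t^*=\sum_h\omega_{t,h}v(h)$. Here $v(h)\in\mathcal P$ is fixed for each cell $h$ of the partition in Sec. 4.2, and $\omega_{t,h}$ is the fraction of $\chi_t$ in that cell. Every fixed feasible vector is an example.

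We measure violation by
$$V^+=\mathbb E\sum_t\sum_{x\in\chi_t}[\rho-u(x)^\top p_t]^+,\qquad V^0=\mathbb E\sum_t\sum_{x\in\chi_t}\big(\rho-u(x)^\top p_t\big).$$
The violation of [1] lies between $V^0$ and $V^+$. We bound $V^+$ from above and $V^0$ from below.

## 4. An Online Learning Algorithm

Sec. 4.1 explains the design, Sec. 4.2 specifies HBP, and Sec. 4.3 proves its guarantees.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$, $K=n^d$ | parts per dimension, number of cells |
| $\epsilon=L(\sqrt d/n)^\alpha$ | largest variation of a mean within a cell |
| $\Lambda=\ln(4MKT)$ | logarithmic factor |
| $B=\sqrt{mMKT\Lambda}$ | scale of the learning cost |
| $\gamma=m\Lambda/B$ | step size |
| $\nu=\max\{1,(L^2mT/M)^{1/(2\alpha+d)}\}$ | ideal resolution, so that $\Psi=N\sqrt{mM\nu^dT}$ |

### 4.1. Algorithm Design Challenges

*How can changing losses be estimated when observation probabilities are unknown?* Neu and Valko [19] replace a missing loss by its last observation, and obtain regret of order $T^{2/3}$ under semi-bandit feedback. We add a decay, whose role resembles that of implicit exploration [20]. The new step is to match the decay to the multiplicative stability of the policy. This gives two pathwise inequalities (Lemma 1) that replace the usual bias and variance analysis.

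*How can constraints be enforced without losing stability?* Projection onto an estimated feasible set can shrink a probability abruptly. We instead use an exponentially growing penalty, following Sinha and Vaze [21], and divide the gradient by that penalty. Capped multiplicative weights [22] and fixed share [23] then give a stable update.

*How can one algorithm serve all three benchmarks?* HBP runs one adviser per benchmark under a master, in the spirit of corralling [24]. Each adviser forecasts its own loss from held values. All forecasts are visible, so the master is ordinary exponential weights.

*How is delay handled?* As in [1][25], we run one copy on odd slots and another on even slots. Each copy receives its feedback before it acts again. In Secs. 4.2 and 4.3, $t$ indexes the at most $T$ slots of one copy.

### 4.2. Algorithm Design

Partition $[0,1]^d$ into $K$ cubes of side $1/n$. We view a table indexed by cells as a function of the context. For a vector-valued function $f$, put $f[\chi]=\frac1N\sum_{x\in\chi}f(x)$. The mean loss is $\ell_t=\mathbf 1-g_t$.

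**Probe and confidence bounds.** In each slot, draw $J_t$ uniformly from $[N]$, independently of all other draws. If $J_t\le N_t$, let $h_t$ be the cell of vehicle $J_t$ and let $Y_{t,i}=1-G^t_{i,J_t}$. Otherwise let $h_t=\varnothing$ and $Y_{t,i}=0$. Thus $Y_t$ has conditional mean $\ell_t[\chi_t]$.

Let $C_{t,i}(h)$ count the slots $s<t$ with $h_s=h$ and $i\in I_s$. Let $\hat u_{t,i}(h)$ and $\hat\ell_{t,i}(h)$ be the averages of $U^s_{i,J_s}$ and $Y_{s,i}$ over those slots, or zero if there are none. Define, entrywise,
$$b_t=\min\{1,\sqrt{\Lambda/C_t}\},\qquad \bar u_t=\min\{1,\hat u_t+b_t+\epsilon\},$$
with $b_t=1$ at count zero. The estimated violation is
$$c_t(\chi,p)=\frac1N\sum_{x\in\chi}[\rho-\bar u_t(x)^\top p]^+\in[0,m].$$
This function is convex in $p$. At $a\in\mathcal P$, the vector
$$s=\mathbf 1-\frac1N\sum_{x\in\chi:\ \bar u_t(x)^\top a<\rho}\bar u_t(x)\in[0,1]^M\tag{2}$$
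is a subgradient on $\mathcal P$, because $\mathbf 1^\top(p-a)=0$ there.

**Registers.** A register starts at $z_1=0$. Given a refresh indicator $o_t\in\{0,1\}$, a sample $y_t\in[0,1]$ and a decay $\theta_t\ge0$, it moves to
$$z_{t+1}=e^{-\theta_t}\big(z_t+o_t(y_t-z_t)\big).\tag{3}$$

**Algorithm 1: Stable Penalized Descent, SPD($k$)**

Initialize $\lambda_1=1$ and $w_1(h)=\frac mM\mathbf 1$ for $h\in[k]$. At step $t$:

1. Receive a probability vector $\omega_t$ on $[k]$. Output $a_t=\sum_h\omega_{t,h}w_t(h)$.
2. Receive $z_t(h)\in[0,1]^M$ for each $h$, and a convex $c_t:\mathcal P\to[0,m]$ with a subgradient $s_t\in[0,1]^M$ at $a_t$.
3. Set $\nabla_t(h)=\omega_{t,h}\,(z_t(h)+\lambda_ts_t)/(2\lambda_t)$.
4. Set $w'_{t,i}(h)=\min\{1,\kappa_h w_{t,i}(h)e^{-k\gamma\nabla_{t,i}(h)}\}$, with $\kappa_h\ge1$ chosen so that $w'_t(h)\in\mathcal P$.
5. Set $w_{t+1}(h)=(1-\frac1T)w'_t(h)+\frac m{MT}\mathbf 1$ and $\lambda_{t+1}=\lambda_t\big(1+\frac{c_t(a_t)}{6B}\big)$.

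The normalizer exists because the coordinate sum is at most $m$ at $\kappa_h=1$ and equals $M$ for large $\kappa_h$. We always use the subgradient (2).

**Advisers.** Adviser $e$ submits a proposal $p^{(e)}_t\in\mathcal P$ and a forecast $\beta^{(e)}_t\in[-2m,m]$. Table 2 defines the registers $z^{(e)}$.

- *Adviser 1 (optimistic).* The proposal minimizes $(\hat\ell_t-b_t)[\chi_t]^\top p$ over $p\in\mathcal P$ with $c_t(\chi_t,p)=0$. It is arbitrary if no such $p$ exists. The forecast is $3mz^{(1)}_t-2m$.
- *Adviser 2 (replay).* For any group $\chi$, let $\pi_t(\chi)$ be the $t$-th output of SPD(1) on the inputs $z^{(2)}_s[\chi]$ and $c_s(\chi,\cdot)$, $s<t$. The proposal is $\pi_t(\chi_t)$, computed from the stored tables. The forecast is $z^{(2)}_t[\chi_t]^\top\pi_t(\chi_t)$.
- *Adviser 3 (mixture).* Run SPD($K$) on the cell fractions $\omega_t$, the vectors $z^{(3)}_t(h)$ and the functions $c_t(\chi_t,\cdot)$. The proposal is its output. The forecast is $\sum_h\omega_{t,h}z^{(3)}_t(h)^\top w_t(h)$.

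Adviser $e\in\{2,3\}$ is *active* in slot $t$ if $\sum_{s<t}c_s(\chi_s,p^{(e)}_s)\le15B\Lambda$. Otherwise it is *retired*: it proposes $p^{(1)}_t$, forecasts $m$, and refreshes no register. Its recursions remain defined. Its active slots form an initial segment $[\tau_e]$, and $\{t\le\tau_e\}\in\mathcal F_t$.

**Algorithm 2: Hold-based Beam Prediction, HBP (one copy)**

Initialize $\mu_1=(\frac13,\frac13,\frac13)$. In slot $t$:

1. Observe $\chi_t$. Collect the proposals and forecasts.
2. Draw an adviser $e_t\sim\mu_t$ and the probe $J_t$.
3. If $e_t=3$ and adviser 3 is active, draw a cell $h'_t\sim\omega_t$ and round $w_t(h'_t)$ to $I_t$. Otherwise round $p^{(e_t)}_t$ to $I_t$.
4. When the feedback arrives, update the averages and registers.
5. Set $\mu^{(e)}_{t+1}\propto\mu^{(e)}_t\exp\big(-\gamma\beta^{(e)}_t/(3m)\big)$.

The resulting inclusion probabilities are $p_t=\sum_e\mu^{(e)}_tp^{(e)}_t$.

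**Table 2: Registers**

| Register | Refreshed when | Sample $y_t$ | Decay $\theta_t$ |
|---|---|---|---|
| $z^{(1)}$ | $e_t=1$ | $\frac1{3m}\big(2m+\sum_{i\in I_t}Y_{t,i}-2b_t[\chi_t]^\top p^{(1)}_t\big)$ | $\gamma$ |
| $z^{(2)}_i(h)$ | $t\le\tau_2$, $e_t=2$, $h_t=h$, $i\in I_t$ | $Y_{t,i}$ | $3\gamma$ |
| $z^{(3)}_i(h)$ | $t\le\tau_3$, $e_t=3$, $h'_t=h$, $i\in I_t$ | $Y_{t,i}$ | $2\gamma+K\gamma\omega_{t,h}$ |

If $B>mT$, the bounds below are trivial, and HBP simply plays a fixed vector. Otherwise $K\le T$. After locating the vehicles' cells, a slot needs one linear program in $M$ variables and $O(TM(N+\log M))$ further operations.

### 4.3. Regret Analysis

All four guarantees below hold for the same algorithm. It is not told $\Delta$, $\mathcal D$, or whether the traffic is i.i.d.

**Theorem 1.** *Under Assumptions 1 and 2, for every $n\ge1$, HBP with one-slot delay satisfies the following.*

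*(a) For any traffic and throughput, $V^+\le68NB\Lambda+4NmT\epsilon$.*

*(b) For any traffic and throughput, the regret against the oracle is at most $50NB+4NmT(\epsilon+\Delta)$.*

*(c) For i.i.d. traffic and any throughput, the regret against every feasible rule is at most $50NB+2NmT\epsilon$.*

*(d) For any traffic and throughput, the regret against every feasible mixture is at most $50NB$.*

*With $n=\lceil\nu\rceil$, the bound in (a) is $O(\Psi\Lambda^{3/2})$, the bound in (b) is $O(\Psi\sqrt\Lambda+NmT\Delta)$, and those in (c) and (d) are $O(\Psi\sqrt\Lambda)$. The hidden constants depend only on $d$.*

*Proof.* We first analyze the registers, SPD and the confidence bounds. We then show that HBP loses little more than any adviser forecasts. Finally, we compare each adviser's forecasts with its benchmark. We work with one copy and divide regret and violation by $N$, so the resulting bounds must be multiplied by $2N$.

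Assume $B\le mT$. The definitions give
$$T\ge\Lambda\ge2,\qquad \gamma T\ge2,\qquad B=\frac{m\Lambda}\gamma=\gamma MKT,\qquad m\le MK\le\frac B2.\tag{4}$$

**Lemma 1.** *On every sample path and for every $\tau$, a register satisfies*
$$\sum_{t\le\tau}o_t(y_t-z_t)\le1+\sum_{t\le\tau}\theta_t.\tag{5}$$
*Moreover, every positive sequence with $q_{t+1}\ge e^{-\theta_t}q_t$ satisfies*
$$\sum_{t\le\tau}\frac{o_t(y_t-z_t)}{q_t}\ge0.\tag{6}$$

*Proof.* Put $z'_t=z_t+o_t(y_t-z_t)\in[0,1]$. By (3), $z'_t-z_{t+1}\le\theta_t$. Hence $o_t(y_t-z_t)\le z_{t+1}-z_t+\theta_t$, which sums to (5). Also,
$$\frac{z_{t+1}}{q_{t+1}}\le\frac{z'_t}{q_t}=\frac{z_t}{q_t}+\frac{o_t(y_t-z_t)}{q_t}.$$
Summing gives (6), since $z_1=0$ and $z_{\tau+1}\ge0$. □

The sequence $q_t$ appears only in the analysis, so it may depend on $\mathcal D$.

**Lemma 2.** *For $k\le K$, SPD($k$) always satisfies*
$$w_{t+1,i}(h)\ge e^{-\gamma-k\gamma\omega_{t,h}}\,w_{t,i}(h).\tag{7}$$
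*Suppose that $v(1),\dots,v(k)\in\mathcal P$ satisfy $c_t(\sum_h\omega_{t,h}v(h))=0$ for all $t$. Put $r_t=\sum_h\omega_{t,h}z_t(h)^\top(w_t(h)-v(h))$. Then for every $\tau\le T$,*
$$\sum_{t\le\tau}r_t\le5B,\qquad\sum_{t\le\tau}c_t(a_t)\le7B\Lambda.\tag{8}$$

*Proof.* We have $0\le\nabla_{t,i}(h)\le\omega_{t,h}$, $\kappa_h\ge1$, and $1-1/T\ge e^{-2/T}\ge e^{-\gamma}$. These give (7).

Let $\eta=k\gamma$ and $D(v\|w)=\sum_i\big(v_i\ln\frac{v_i}{w_i}-v_i+w_i\big)$. Fix $h$ and suppress it, and put $\tilde w_i=w_{t,i}e^{-\eta\nabla_{t,i}}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$D(v\|\tilde w)-D(v\|w_t)\le\eta\nabla_t^\top(v-w_t)+\tfrac12\eta^2m\,\omega_{t,h}^2.$$
By the KKT conditions, $w'_t$ minimizes $D(\cdot\|\tilde w)$ over $\mathcal P$. The Pythagorean inequality for Bregman projections therefore gives $D(v\|w'_t)\le D(v\|\tilde w)$. Step 5 gives $D(v\|w_{t+1})\le D(v\|w'_t)+2m/T$.

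Let $\Phi_t=\sum_hD(v(h)\|w_t(h))$. All weights are at least $m/(MT)$, so $0\le\Phi_t\le km\Lambda$. The subgradient inequality gives
$$\sum_h\nabla_t(h)^\top(w_t(h)-v(h))\ge\frac{r_t+\lambda_tc_t(a_t)}{2\lambda_t}.$$
Summing the preceding estimates over $h$ yields
$$r_t+\lambda_tc_t(a_t)\le\lambda_t\Big(\frac{2(\Phi_t-\Phi_{t+1})}{k\gamma}+k\gamma m+\frac{4m}{\gamma T}\Big).$$
Since $\lambda_t$ is nondecreasing, summation by parts gives $\sum_{t\le\tau}\lambda_t(\Phi_t-\Phi_{t+1})\le\lambda_{\tau+1}km\Lambda$. By (4), the right-hand sides sum to at most $(2B+B+2B)\lambda_{\tau+1}$. Step 5 gives $\sum_{t\le\tau}\lambda_tc_t(a_t)=6B(\lambda_{\tau+1}-1)$. Therefore
$$\sum_{t\le\tau}r_t+B\lambda_{\tau+1}\le6B.$$

The first bound in (8) follows from $\lambda_{\tau+1}\ge1$. Since $r_t\ge-m$, we also get $\lambda_{\tau+1}\le6+T/2\le4T\le e^\Lambda$. Finally, $c_t(a_t)/(6B)\le1/12$ implies $\ln(\lambda_{t+1}/\lambda_t)\ge c_t(a_t)/(7B)$. Summing proves the second bound. □

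**Lemma 3.** *There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le1/(4T)$ on which, for all slots, beams and contexts,*
$$u\le\bar u_t\le u+2b_t+2\epsilon,\qquad|\hat\ell_t-\ell_t|\le b_t+\epsilon+\Delta.\tag{9}$$
*In particular, on $\mathcal E$ we have $c_t(\chi,p)=0$ for every group $\chi$ and every $p\in F(\chi)$. Also,*
$$\mathbb E\sum_tb_t[\chi_t]^\top p_t\le\tfrac52B.\tag{10}$$

*Proof.* Fix a cell, a beam and one of the two sample types. The draws that decide whether a sample is taken are conditionally independent of the outcomes. The centered samples therefore form a martingale difference sequence with conditional ranges of length one. Extend it by zeros after the last sample.

By the Azuma–Hoeffding inequality, the sum of the first $j$ terms exceeds $\sqrt{j\Lambda}$ in absolute value with probability at most $2e^{-2\Lambda}$. A union bound gives total failure probability at most $4MKTe^{-2\Lambda}\le1/(4T)$. The mean of each sample differs from the current mean at any point of its cell by at most $\epsilon$ for $u$, and by at most $\epsilon+\Delta$ for $\ell_t$. This proves (9), the case $b_t=1$ being immediate.

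The left side of (10) equals $\mathbb E\sum_{t,h,i}\mathbb 1(h_t=h,\,i\in I_t)\,b_{t,i}(h)$. A pair with final count $C$ contributes at most $1+2\sqrt{\Lambda C}$. The counts total at most $mT$, so Cauchy–Schwarz bounds the sum by $MK+2B\le\frac52B$. □

**Lemma 4.** *For any traffic and throughput, and each adviser $e$,*
$$\mathbb E\sum_t\ell_t[\chi_t]^\top p_t\le\mathbb E\sum_t\beta^{(e)}_t+\tfrac{39}2B.\tag{11}$$
*Moreover, $\mu^{(e)}_{t+1}\ge e^{-\gamma}\mu^{(e)}_t$.*

*Proof.* Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t,\chi_t]$. For the register of adviser 1,
$$3m\,\mathbb E_t[o_t(y_t-z_t)]=\mu^{(1)}_t\Big((\ell_t-2b_t)[\chi_t]^\top p^{(1)}_t-\beta^{(1)}_t\Big).\tag{12}$$
For register $(h,i)$ of adviser 2, in an active slot,
$$\mathbb E_t[o_t(y_t-z_t)]=\mu^{(2)}_t\,\pi_{t,i}(\chi_t)\,\frac1N\sum_{x\in\chi_t\cap h}\big(\ell_{t,i}(x)-z^{(2)}_{t,i}(h)\big).\tag{13}$$
For register $(h,i)$ of adviser 3, in an active slot,
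$$\mathbb E_t[o_t(y_t-z_t)]=\mu^{(3)}_t\,\omega_{t,h}\,w_{t,i}(h)\big(\ell_{t,i}[\chi_t]-z^{(3)}_{t,i}(h)\big).\tag{14}$$

Let $A_e=\mathbb E\sum_t\mu^{(e)}_t\big(\ell_t[\chi_t]^\top p^{(e)}_t-\beta^{(e)}_t\big)$. Summing (13) or (14) over $(h,i)$ gives the slot-$t$ term of $A_2$ or $A_3$. Retired slots contribute nonpositive terms. Thus (5) gives
$$A_2,\,A_3\le MK+3\gamma MKT\le\tfrac72B.$$
Likewise, (5), (10) and (12) give $A_1\le3m(1+\gamma T)+5B\le\frac{19}2B$.

The master runs exponential weights with rate $\gamma$ on the losses $(\beta^{(e)}_t+2m)/(3m)\in[0,1]$. This implies $\mu^{(e)}_{t+1}\ge e^{-\gamma}\mu^{(e)}_t$. With three experts and any losses in $[0,1]$, its regret is at most $\ln3/\gamma+\gamma T/8$ [26, Theorem 2.2]. Hence, pathwise,
$$\sum_t\sum_{e'}\mu^{(e')}_t\beta^{(e')}_t\le\sum_t\beta^{(e)}_t+3m\Big(\frac{\ln3}\gamma+\frac{\gamma T}8\Big)\le\sum_t\beta^{(e)}_t+3B.$$
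Taking expectations and adding $A_1+A_2+A_3\le\frac{33}2B$ proves (11). □

We now prove the four claims. Write $\mathcal L^*=\mathbb E\sum_t\ell_t[\chi_t]^\top p_t^*$. The normalized regret is the left side of (11) minus $\mathcal L^*$. Each sequence $q_t$ used below is $\mathcal F_t$-measurable and bounded below by a positive constant, so we may take conditional expectations term by term in (6).

**Part (a).** On $\mathcal E$, (9) and convexity bound the normalized violation in slot $t$ by
$$\sum_e\mu^{(e)}_tc_t(\chi_t,p^{(e)}_t)+2b_t[\chi_t]^\top p_t+2m\epsilon.$$
On this event, Assumption 2 makes the program of adviser 1 feasible. So adviser 1 and all retired advisers have estimated violation zero. While active, each of advisers 2 and 3 accumulates at most $15B\Lambda+m$. The event $\mathcal E^c$ contributes at most $m/4$ in expectation. By (10), the expected total is at most
$$30B\Lambda+2m+5B+2mT\epsilon+m/4\le34B\Lambda+2mT\epsilon.$$

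**Part (b).** Apply (6) with $q_t=\mu^{(1)}_t$ and use (12). This gives
$$\mathbb E\sum_t\beta^{(1)}_t\le\mathbb E\sum_t(\ell_t-2b_t)[\chi_t]^\top p^{(1)}_t.$$
On $\mathcal E$, the oracle's vector is admissible for adviser 1. By (9),
$$\begin{aligned}(\ell_t-2b_t)[\chi_t]^\top p^{(1)}_t&\le(\hat\ell_t-b_t)[\chi_t]^\top p^{(1)}_t+m(\epsilon+\Delta)\\&\le(\hat\ell_t-b_t)[\chi_t]^\top p^*_t+m(\epsilon+\Delta)\\&\le\ell_t[\chi_t]^\top p^*_t+2m(\epsilon+\Delta).\end{aligned}$$
Thus $\mathbb E\sum_t\beta^{(1)}_t\le\mathcal L^*+2mT(\epsilon+\Delta)+m/4$. By (11), the normalized regret is at most $25B+2mT(\epsilon+\Delta)$.

**Part (c).** Fix a feasible rule $\pi$. On $\mathcal E$, for $\mathcal D$-almost every $\chi$, Lemma 2 applies to the replay for $\chi$ with $v=\pi(\chi)$. It gives
$$\sum_{t\le\tau_2}z^{(2)}_t[\chi]^\top\big(\pi_t(\chi)-\pi(\chi)\big)\le5B,\qquad\sum_tc_t(\chi,\pi_t(\chi))\le7B\Lambda.\tag{15}$$
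The functions $\pi_t$, $z^{(2)}_t$ and $c_t$ are $\mathcal F_t$-measurable, and $\chi_t$ is independent of $\mathcal F_t$. Conditional expectations given $\mathcal F_t$ are therefore integrals against $\mathcal D$.

We first show that retirement is unlikely. Let $X_t=c_t(\chi_t,\pi_t(\chi_t))/m\in[0,1]$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{s\le t}(X_s-2\mathbb E[X_s|\mathcal F_s])$ is a supermartingale. By Markov's inequality,
$$\sum_tX_t\le2\sum_t\mathbb E[X_t|\mathcal F_t]+\Lambda$$
with probability at least $1-1/(4T)$. If $\mathcal E$ also holds, integrating (15) gives $m\sum_tX_t\le14B\Lambda+m\Lambda\le15B\Lambda$. Hence adviser 2 retires with probability at most $1/(2T)$.

Retired slots thus add at most $m/2$ to its expected forecasts. Integrating the first bound in (15), and charging $m/4$ for $\mathcal E^c$, we obtain
$$\mathbb E\sum_t\beta^{(2)}_t\le\mathbb E\sum_{t\le\tau_2}\int z^{(2)}_t[\chi]^\top\pi(\chi)\,d\mathcal D(\chi)+5B+\tfrac34m.\tag{16}$$

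It remains to compare held losses with true losses. Let $\xi_h(\chi)$ be the number of vehicles of $\chi$ in cell $h$, divided by $N$. Cells with $\int\xi_h\,d\mathcal D=0$ do not contribute to (16). For any other cell $h$ and any beam $i$, set
$$q_t=\mu^{(2)}_t\int\xi_h(\chi)\,\pi_{t,i}(\chi)\,d\mathcal D(\chi)>0.$$
By (7), $\pi_{t+1,i}(\chi)\ge e^{-2\gamma}\pi_{t,i}(\chi)$ for every $\chi$. Together with Lemma 4, this gives $q_{t+1}\ge e^{-3\gamma}q_t$, so (6) applies.

Put $\bar\ell_{t,i}(h)=\sup_{x\in h}\ell_{t,i}(x)$. In active slots, (13) gives
$$\mathbb E[o_t(y_t-z_t)\mid\mathcal F_t]\le q_t\big(\bar\ell_{t,i}(h)-z^{(2)}_{t,i}(h)\big).$$
Taking expectations in (6) with $\tau=\tau_2$, and using $\bar\ell\ge0$, we get
$$\mathbb E\sum_{t\le\tau_2}z^{(2)}_{t,i}(h)\le\sum_t\bar\ell_{t,i}(h).$$
Multiply by the deterministic weight $\int\xi_h(\chi)[\pi(\chi)]_i\,d\mathcal D(\chi)$ and sum over $(h,i)$. Since $\bar\ell_t\le\ell_t+\epsilon$, the first term on the right of (16) is at most $\mathcal L^*+mT\epsilon$. By (11) and $m\le B/2$, the normalized regret is at most $25B+mT\epsilon$.

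**Part (d).** Fix a feasible mixture $v$. On $\mathcal E$, Lemma 2 applies to adviser 3, which therefore never retires. Hence
$$\mathbb E\sum_t\beta^{(3)}_t\le\mathbb E\sum_{t\le\tau_3}\sum_h\omega_{t,h}\,z^{(3)}_t(h)^\top v(h)+5B+m/4.$$
By (7) and Lemma 4, the sequence $q_t=\mu^{(3)}_tw_{t,i}(h)$ satisfies the condition of (6). With (14), this gives
$$\mathbb E\sum_{t\le\tau_3}\omega_{t,h}\,z^{(3)}_{t,i}(h)\le\mathbb E\sum_t\omega_{t,h}\,\ell_{t,i}[\chi_t].$$
Multiplying by $v_i(h)$ and summing yields $\mathbb E\sum_t\beta^{(3)}_t\le\mathcal L^*+5B+m/4$. By (11), the normalized regret is at most $25B$.

Multiplication by $2N$ proves (a)–(d). For $n=\lceil\nu\rceil$, we have $NB\le2^{d/2}\Psi\sqrt\Lambda$. Also, $\nu^{2\alpha+d}\ge L^2mT/M$ gives $NmT\epsilon\le d^{\alpha/2}\Psi$. This proves the last statement. □

## 5. Performance Evaluation

Our evaluation is analytical: we compare HBP with the best performance available to any algorithm.

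**Lower Bounds.** The next theorem holds even without delay.

**Theorem 2.** *Let $M\ge3m$ and $\Psi\le NmT$. For every algorithm, there are instances satisfying Assumptions 1 and 2, with strictly feasible constraints, of each of the following kinds.*

*(i) The traffic is i.i.d., $\Delta=0$, and the regret against the oracle is at least $2^{-d/2}\Psi/40$. The oracle is a feasible rule, and is a feasible mixture for $n=\lceil\nu\rceil$.*

*(ii) The traffic is i.i.d., $\Delta=0$, and $V^0\ge2^{-d/2}\Psi/80$.*

*(iii) For any prescribed $\Delta_0\in[0,1]$, the traffic is deterministic, $\Delta\le\Delta_0$, and the regret against the oracle is at least $\frac23NmT\Delta_0$. The oracle is a feasible rule.*

*Proof.* We combine the usual bump construction [11][12] with the change-of-measure argument of [16]. Let $n_0=\lfloor\nu\rfloor$, $K_0=n_0^d$ and $\delta=\frac1{10}\sqrt{MK_0/(mT)}$. The hypothesis $\Psi\le NmT$ gives $K_0\le T$ and $\delta\le1/10$. Since $n_0\ge\nu/2$, we have $NmT\delta\ge2^{-d/2}\Psi/10$. If $n_0\ge2$, then $\delta\le L\nu^{-\alpha}\le Ln_0^{-\alpha}$.

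Let $x^1,\dots,x^{K_0}$ be the centers of the grid of side $1/n_0$. In each slot, all $N$ vehicles appear at one uniformly random center. For each center $h$, independently choose a uniform $m$-set $S_h$ of *good* beams. Define
$$f_i(x)=\tfrac12+\max_{h:\,i\in S_h}\big[\delta-L\|x-x^h\|_2^\alpha\big]^+,$$
where an empty maximum is zero. This function is $(L,\alpha)$-Hölder, and $f_i(x^h)=\frac12+\delta\,\mathbb 1(i\in S_h)$. In each slot, beam $i$ produces one independent Bernoulli variable with mean $f_i$, shared by all vehicles.

We claim that the expected number $W$ of selections of good beams is at most $\frac34mT$. Condition on the traffic. Fix a center $h$, visited $T_h$ times, and fix the other centers' sets. Generate $S_h$ as $S'\cup\{i\}$, where $S'$ is a uniform $(m-1)$-set and $i$ is uniform outside it.

Let $Z_i$ count the selections of beam $i$ at $h$. Let $P_i$ and $P_0$ be the laws of the interaction when the good set at $h$ is $S'\cup\{i\}$ and $S'$, respectively. The chain rule gives
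$$\mathrm{KL}(P_0\|P_i)=-\tfrac12\ln(1-4\delta^2)\,\mathbb E_0Z_i\le4\delta^2\,\mathbb E_0Z_i.$$
By Pinsker's inequality, $\mathbb E_iZ_i\le\mathbb E_0Z_i+\delta T_h\sqrt{2\mathbb E_0Z_i}$. The average of $\mathbb E_0Z_i$ over $i\notin S'$ is at most
$$\frac{mT_h}{M-m+1}\le\frac{3mT_h}{2M}\le\frac{T_h}2.$$
By concavity, the average of $\mathbb E_iZ_i$ is at most $T_h/2+\delta T_h^{3/2}\sqrt{3m/M}$. Given $S_h$, the beam $i$ is uniform in $S_h$. So $m$ times this quantity bounds the expected number of good selections at $h$.

Since $T_h$ is binomial with mean $T/K_0\ge1$, we have $\mathbb ET_h^{3/2}\le(\mathbb ET_h\,\mathbb ET_h^2)^{1/2}\le\sqrt2\,(T/K_0)^{3/2}$. Summing over $h$ gives
$$\frac W{mT}\le\frac12+\delta\sqrt{\frac{6mT}{MK_0}}=\frac12+\frac{\sqrt6}{10}<\frac34.$$

For (i), let $U\equiv1$ and $\rho=m/2$, and use the Bernoulli variables as throughputs. The average regret is $N\delta(mT-W)\ge NmT\delta/4$. Distinct centers lie in distinct cells of the grid with $n=\lceil\nu\rceil$, so the oracle is a feasible mixture.

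For (ii), let the raw throughput be $1$, use the Bernoulli variables as $U$, and set $\rho=m(\frac12+\frac78\delta)$. The good set is strictly feasible. The average of $V^0$ is $N\delta(\frac78mT-W)\ge NmT\delta/8$.

For (iii), place all $N$ vehicles at a different point in each slot. Let $U\equiv1$, $\rho=m/2$ and $g_{t,i}\equiv\Delta_0\mathbb 1(i\in S_t)$, for independent uniform $m$-sets $S_t$. Any algorithm has $\mathbb E|I_t\cap S_t|=m^2/M\le m/3$, while the oracle selects $S_t$. The context identifies the slot, so the oracle is a rule.

In each case, some fixed choice of the hidden sets attains at least the average. □

Under the hypotheses of Theorem 2, all four parts of Theorem 1 with $n=\lceil\nu\rceil$ are therefore tight up to logarithms and constants depending on $d$. Part (iii) shows that the term $NmT\Delta$ in (b) is necessary, and that (c) cannot extend to arbitrary traffic.

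**Knowledge of the Smoothness.** Unlike BPG, HBP uses $L$ and $\alpha$. Some such knowledge is unavoidable.

**Proposition 1.** *Let $N=m=1$, $M=2$ and $\rho=\frac12$. Suppose an algorithm has oracle regret at most $T/8$ on all instances satisfying Assumptions 1 and 2 with $\Delta=0$. Then on some feasible stationary instance whose means do not depend on the context,*
$$V^0\ge\tfrac T8\min\{\tfrac12,\,L(2T^{1/d})^{-\alpha}\}.$$

*Proof.* Let $\delta$ be the minimum above. Present contexts $x_1,\dots,x_T$ at mutual distances at least $(2T^{1/d})^{-1}$. Beam 1 has $u_1\equiv\frac12$ and raw throughput $0$. Beam 2 has raw throughput $1$ and Bernoulli blockage-free outcomes with mean
$$u_2(x)=\tfrac12-\max_{t:\,\sigma_t=1}[\delta-L\|x-x_t\|_2^\alpha]^+,$$
where the $\sigma_t$ are independent fair bits. Then $u_2(x_t)=\frac12-\delta\sigma_t$.

Averaged over $\sigma$, the observations have the same law as in the flat instance $u_2\equiv\frac12-\frac\delta2$. Let $W$ be the common expected number of selections of beam 2. On average over $\sigma$, the oracle earns at least $T/4$ and the algorithm at most $W/2$. Hence $W\ge T/4$. On the flat instance, $V^0=\delta W/2\ge\delta T/8$. □

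Consequently, an algorithm with sublinear worst-case regret for every $\alpha>0$ has worst-case violation $T^{1-o(1)}$, even on instances whose means ignore the context.

**Comparison with BPG.** Put $r=d/\alpha$. The optimal exponent is $(r+1)/(r+2)$, and
$$\frac{r+1}{r+2}-\Big(\frac56-\frac1{6r}\Big)=\frac{(r-1)(r-2)}{6r(r+2)}.$$

**Table 3: Exponents of $T$ (regret against the oracle, with $\Delta=0$)**

| $r$ | $1$ | $3/2$ | $2$ | $3$ | $6$ |
|---|---|---|---|---|---|
| Regret stated in [1] | $2/3$ | $13/18$ | $3/4$ | $7/9$ | $29/36$ |
| Violation stated in [1] | $5/6$ | $5/6$ | $5/6$ | $5/6$ | $5/6$ |
| HBP and lower bound, both measures | $2/3$ | $5/7$ | $3/4$ | $4/5$ | $7/8$ |

HBP improves the stated violation exponent for $r<4$ and the stated regret exponent for $1<r<2$. It matches them at $r=4$ and at $r\in\{1,2\}$, respectively. In the remaining ranges, Theorem 2 shows that no algorithm can achieve the stated exponents under Assumption 1.

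## 6. Concluding Remarks

We have determined, up to logarithmic factors, the optimal regret and violation for beam prediction with stationary blockage, feasible per-vehicle constraints, known Hölder smoothness and $M\ge3m$. One polynomial-time algorithm attains these rates for all three benchmarks. With i.i.d. traffic, neither changing throughput nor an unknown group distribution raises the rate against fixed rules.

Several questions remain. Our bounds hold in expectation and leave gaps of $\sqrt\Lambda$ in regret and $\Lambda^{3/2}$ in violation. The linear dependence on $N$ is tight because vehicles may share their outcomes, so independent outcomes may allow a better dependence. It would also be useful to extend Theorem 1(c) to Markovian traffic.
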